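# Isotropy at the Level Spacing: Wigner–Dyson Statistics for Long Brickwork Circuits of Polynomial Local Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the theory of isotropic entanglement, the eigenvectors of the odd and even terms of a spin chain are related by a unitary $Q_q$, a two-layer brickwork circuit of random gates. We prove that the eigenvalues of $Q_q$ have the sine-kernel correlations of a Haar unitary. The result is for complex Haar gates on $N$ sites of dimension $d$, with $d\to\infty$ and $3\le N\le d^c$ for a small absolute constant $c>0$. The circuit may therefore have polynomially many parameters in $N$ and exponentially many levels. More generally, a single Haar gate suffices if the rest of the system mixes in time at most $d^c$ and the total dimension lies between $d^3$ and $e^{d^c}$. The proof is a renormalization in energy in which every error either contracts or is almost exactly conserved.

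## I. The Fine Spectrum of a Local Circuit

The levels of a generic quantum many-body system are expected to repel like those of a random matrix [2, 3]. Two things make this hard to prove. 1. A local system has polynomially many parameters but exponentially many levels. 2. The level spacing is exponentially small, so low moments do not detect it.

Take $N$ sites of dimension $d$, and let the gate $u_l\in U(d^2)$ act on sites $l,l+1$. Put

$$Q_q=(u_1u_3u_5\cdots)(u_2u_4u_6\cdots).$$

Movassagh and Edelman [1] obtained this matrix as the change of basis between the odd and even parts of a generic chain. They placed it between a permutation and a Haar matrix by means of a fourth moment, and found that this measure tends to the classical end as $N$ grows. We show that the spectrum of $Q_q$ itself is fully isotropic at the finest scale, even for long chains.

Say that random points $x_i$ have *sine statistics* if, for every $k$ and $f\in C_c(\mathbb R^k)$,

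$$\mathbb E\sum_{i_1,\dots,i_k\text{ distinct}}f(x_{i_1},\dots,x_{i_k})\longrightarrow\int f(x)\det\Big[\frac{\sin\pi(x_a-x_b)}{\pi(x_a-x_b)}\Big]_{a,b\le k}dx .$$

For a unitary of size $D$ with eigenphases $\vartheta_i\in(-\pi,\pi]$, the points are $D\vartheta_i/2\pi$. Our ensembles are invariant under a global phase, so the choice of origin is immaterial.

**Theorem (The Brickwork Theorem).** *There is $c>0$ with the following property. If the gates are independent and Haar distributed on $U(d^2)$, and $d\to\infty$ with $3\le N\le d^c$, then $Q_q$ has sine statistics.*

This follows from a result that needs only one random gate.

**Theorem (The One Gate Theorem).** *There is $c>0$ with the following property. Let $U=(u\otimes1)(1\otimes S)$ act on $\mathbb C^d\otimes\mathbb C^d\otimes\mathcal H$, of dimension $d^3\le D\le e^{d^c}$. Here $u$ is Haar on $U(d^2)$ and $S$ is a deterministic unitary on the last two factors. Let*

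$$\Gamma(Y)=\mathrm{tr}_2\big(S(1\otimes Y)S^*\big),\qquad Y\in\mathrm{End}\,\mathcal H,$$

*with $\mathrm{tr}_2$ the normalized partial trace. Suppose that for some $p\le d^c$ we have $\|\Gamma^pY\|_2\le\frac12\|Y\|_2$ for all traceless $Y$. Then $U$ has sine statistics as $d\to\infty$, uniformly in $S$.*

The matrix $Q_q$ is also the Floquet operator of the minimal model of many-body chaos of Chan, De Luca and Chalker [4], who computed its form factor at fixed time as $d\to\infty$. Random-matrix form factors have been proved for dual-unitary circuits [5] and for a specially constructed local Hamiltonian [6]. These results concern times far below the inverse level spacing. Sine-type universality is known for coupled Wigner blocks [7], polynomials in Wigner matrices [8] and random regular graphs [9]. Those models have at least of the order of $D$ random parameters. Here there can be as few as a power of $\log D$.

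Comment: A site of dimension $N^{1/c}$ consists of $O(\log N)$ qubits. We prove nothing for fixed $d$, for real gates, or for the Hamiltonian of [1]; see Section VII.

## II. The Method of Successive Scales

### A. Overview

A Cayley transform replaces $U$ by a Hermitian matrix plus a small GUE term on the first two sites. We split that term into independent pieces of geometrically decreasing variance. A piece of variance $\tau$ broadens levels over a width $\tau$, and it turns information at resolution $\tau$ into information at a much finer resolution. About $N$ steps are needed, so no step may lose even a constant factor. At the last scale the local noise is close to a GUE matrix, and a known theorem on Dyson Brownian motion applies [10].

Several ideas are borrowed. Adding variance while moving the spectral parameter is the method of characteristics [11, 12]. Fock-space bounds for Gaussian matrices are developed in [13], and the relations we approximate are those of free creation operators [14]. Lemma 6 is a positive commutator estimate in the spirit of Kato [15]. Section IV.D uses the Efron–Stein decomposition [16]. The standard tools that we quote are stated in the Appendix.

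### B. Inputs and Outputs

We write $\mathrm{tr}$ for normalized traces, $\|\cdot\|_2$ for the unnormalized Hilbert–Schmidt norm, and $\mathsf F$ for the flip on $\mathbb C^D\otimes\mathbb C^D$. Small constants are chosen in the order $\alpha\gg\delta\gg c$. Put

$$\epsilon=d^{-\alpha},\qquad\lambda=\epsilon^8,\qquad\eta_0=\epsilon^{40},\qquad\Theta=d^{-\delta},\qquad\Lambda=d^c\ge\log D.$$

- $x\preceq y$ means $x\le\Lambda^Cy$, where $C$ may depend on $\alpha$ and $\delta$.
- $O_*(x)$ denotes a quantity bounded by $\Theta^{-C}x$, where $C$ depends only on $\alpha$. Such factors are smaller than every fixed power of $1/\epsilon$ that we use.
- "w.o.p." means with failure probability at most $D^Ce^{-\Lambda^4}$.

Estimates that hold w.o.p. are made uniform in spectral parameters by nets of mesh $D^{-C}$.

Let $\sigma_\mu$ be a Hermitian basis of $M_d$ that contains $1$, with $\mathrm{tr}\,\sigma_\mu\sigma_{\mu'}=\delta_{\mu\mu'}$. Let $P_a$, $a\le K=d^4$, run over the matrices $d^{-2}\sigma_\mu\otimes\sigma_{\mu'}\otimes1$. With standard Gaussians $g_a$, the matrix $W=\sum g_aP_a$ is a GUE term on the first two sites. We have

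$$\mathcal S[X]:=\sum P_aXP_a=\mathrm{tr}_{12}X,\qquad\Big\|\sum P_a\otimes P_a\Big\|=d^{-2}.$$

For a Hermitian $H$ and $z=E+i\eta$, let $G=(H-z)^{-1}$ and define

$$R=|G|^{1/2},\quad J=R^{-1}GR^{-1},\quad\omega=\eta|G|,\quad m=D\eta,\quad\nu=d^{-1}+\epsilon/m .$$

We center the noise in the state $\varphi_z(T)=\mathrm{tr}(T\,\mathrm{Im}G)/\mathrm{tr}\,\mathrm{Im}G$:

$$\bar P_a=\varphi_z(P_a),\quad Q_a=P_a-\bar P_a,\quad q_a=\sqrt\eta\,RQ_aR,\quad s=\varphi_z\Big(\sum Q_aGQ_a\Big).$$

The vector $\bar P$ has length at most $1/d$. Finally, put

$$\Phi(X)=\sum q_aXq_a,\qquad\Phi_0(X)=\tfrac1m\,\omega\,\mathrm{Tr}(\omega X),\qquad\mathbb B(X)=\sum e_{ba}\otimes q_aXq_b,$$

$$\Psi=\sum q_a\otimes q_a,\qquad\Psi_0=\tfrac1m(\omega\otimes\omega)\mathsf F .$$

Let $\mathbb Q$ be the column $(q_a)$. Both $\Phi(X)$ and $\mathbb B(X)$ have the form $\mathbb Q^*\Sigma X\mathbb Q$, where $\Sigma$ is the identity or the swap of two index spaces.

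**Definition.** $H$ is *$k$-regular at $z$* if, for some real $\gamma$,

- **(R1)** $|\mathrm{tr}\,G-i|+|s-i|+|\gamma-1|\le k\epsilon^{3/4}$;
- **(R2)** $\|\Phi(J)-s\omega\|+\|\mathbb B(J)\|\le\epsilon$;
- **(R3)** $\|\Phi'\|_{2\to2}+\|\Psi\|\le\lambda$, where $\Phi'=\Phi-\gamma\Phi_0$;
- **(R4)** $\mathrm{Tr}[\Xi(I_1\otimes I_2)\Xi(I_3\otimes I_4)]\le(1+k\epsilon^{1/5})D^2\nu^2$ for all $I_l=\mathrm{Im}G(E+iy_l)$ with $y_l\ge\eta$, where $\Xi=\sum Q_a\otimes Q_a-\gamma\mathsf F/D$;
- **(R5)** $\eta\sum_a|\mathrm{tr}\,Q_aG^2|^2\le\nu\epsilon^{1/2}$.

We always have $k\le\Lambda$, and we often omit $k$. At large scales we need only

- **(R0)** $\|H\|\le e^{\Lambda^5}$, and $\|\mathcal S[G(w)]\|\le2$ and $\|\sum e_{ba}\otimes P_aG(w)P_b\|\le\epsilon$ whenever $|\mathrm{Re}\,w|\le2\eta_0$ and $\mathrm{Im}\,w\ge\eta_0$.

**Theorem (The Propagation Theorem).** *For every sufficiently small $\alpha$ there is $c>0$ such that the following holds for $d^3\le D\le e^{d^c}$. Let $H_t=A+\sqrt t\,W$, with $A$ Hermitian and independent of $W$. Suppose that for each $t\in[0,\eta_0]$, w.o.p., $H_t$ satisfies (R0) and is $1$-regular for $|E|\le2\eta_0$, $\eta_0^4\le\eta\le\eta_0$. Then the eigenvalues of $H_{\eta_0}$, multiplied by $D/\pi$, have sine statistics.*

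The input concerns only resolutions polynomial in $d$. Sections III and IV prove this theorem.

### C. First Consequences

We often use

$$|G|\le C\sum_y\mathrm{Im}G(E+iy),\qquad y=\eta,2\eta,4\eta,\dots\tag{1}$$

The sum may be stopped once $y>\|H\|+1$, so it has $\preceq1$ terms.

**Lemma 1.** *Assume (R0) and $m\ge\epsilon^{-40}$. Assume that $H$ is regular on the disc $|w-z|\le\eta/2$ and on the vertical segment from $z$ to height $\eta_0$. Then $\nu\le2\epsilon^{40}$, and*

$$\Phi(1)\preceq\omega+\epsilon,\qquad\mathrm{Tr}\,\omega+\mathrm{Tr}\,\Phi(1)\preceq m,\qquad\|\Psi-\gamma\Psi_0\|_2\preceq m\nu,\tag{2}$$

$$\Big\|\sum t_aq_a\Big\|_2^2\preceq m\nu|t|^2,\qquad\Big\|\sum t_aq_a\Big\|^2\le2\lambda|t|^2\qquad(t\in\mathbb C^K).\tag{3}$$

*For $w$ in the disc or the segment, $Y=R^{-1}G(w)R^{-1}$ satisfies $\|\Phi(Y)-s(w)\omega\|+\|\mathbb B(Y)\|\le C\epsilon$.*

*Proof.* Since $|\nabla\bar P_a|=|\mathrm{tr}\,Q_aG^2|/\mathrm{tr}\,\mathrm{Im}G$, integrating (R5) gives

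$$|\bar P(w)-\bar P(z)|^2\le C\nu\epsilon^{1/2}\,\mathrm{Im}\,w.\tag{4}$$

Changing the centering by a vector $v$ changes the column $\mathbb Q$ at $w$ by at most $|v|(\mathrm{Im}\,w)^{-1/2}$. Let $M$ be the largest value of $\|\mathbb Q\|^2$ on the segment. Then (R2) at $w$ holds with the centering of $z$, with an extra error $C\sqrt{\nu(M+1)}$. It also holds with the weights of $z$, because $\omega(z)\le C\omega(w)$. Above height $\eta_0$ we use (R0) instead.

Summing as in (1), from any point of the segment, gives $M\preceq1+\sqrt{\nu M}$, so $M\preceq1$. This proves the last assertion and the bound on $\Phi(1)$.

The bound on $\mathrm{Tr}\,\omega$ follows from (1) and (R1). For $\mathrm{Tr}\,\Phi(1)$, apply (1) to both weights. For $y_1\le y_2$ we have just shown

$$\sum Q_a\,\mathrm{Im}G(E+iy_2)\,Q_a\le C+C|H-E|/y_2 .$$

The normalized trace of the right side against $\mathrm{Im}G(E+iy_1)$ is $\preceq1$.

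The last bound in (2) follows from (1) and (R4). It bounds the operator norm of $\sum|q_a\rangle\langle q_a|$ on Hilbert–Schmidt space, which gives the first bound in (3). The second follows from $\sum\langle v,q_av\rangle^2\le\|\Psi\|$ for unit vectors $v$. ∎

**Lemma 2.** *There is $C_0$ such that the following holds. Let $H_0,H$ have norms at most $e^{2\Lambda^5}$, let $\eta\ge1/D$, and suppose $\|R_0(H-H_0)R_0\|\le\Lambda^{-C_0}$ at $z$. Then $|G|\preceq|G_0|\preceq|G|$.*

*Proof.* The hypothesis persists at $E+iy$ for $y\ge\eta$. A Neumann series gives $\mathrm{Im}G(E+iy)\le2|G_0(z)|$. Apply (1), and then exchange $H$ and $H_0$. ∎

## III. A Gaussian Term in Terms of Creation Operators

### A. One Increment

Fix $\tau\le\eta_0^3$ with $D\tau\ge\epsilon^{-40}$. Let $H_0$ be deterministic, satisfying (R0) and regular at the points used below. We study $H_0+\sqrt\tau W$ at a point $z'$ with

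$$\theta:=\mathrm{Im}\,z'/\tau\in[\Theta^2,\Theta^{1/2}].$$

When $\|W\|\le3$, the map $\zeta\mapsto z'+\tau s(\zeta)-\sqrt\tau\varphi_\zeta(W)$, formed from $H_0$, preserves the rectangle

$$|\mathrm{Re}(\zeta-z')|\le4\sqrt\tau,\qquad\tau/2\le\mathrm{Im}\,\zeta\le2\tau .$$

At a Brouwer fixed point we have $H_0+\sqrt\tau W-z'=H-z$, where

$$H=H_0+\sqrt\tau\sum g_aQ_a(\zeta),\qquad z=\zeta-\tau s(\zeta).$$

It therefore suffices to prove estimates w.o.p. for $(H,z)$ with $\zeta$ deterministic.

From now on $q_a,\omega,\Phi,s,\nu,\dots$ refer to $(H_0,\zeta)$. We use $\tau$ in place of $\mathrm{Im}\,\zeta=\tau(1+o(1))$ in the normalization of $q_a$, $\omega$ and $m$, which costs at most a factor $2$. Energies are measured in units of $\tau$, so $z=E+i\theta$.

Call $w$ *admissible* if $|w-z|\le\theta/2$, or if $w=E+iy$ with $\theta\le y\le1/\epsilon$. Put

$$\hat W=\sum g_aq_a,\qquad J_w=\omega^{-1/2}G_0(w+s)\omega^{-1/2},$$

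$$\tilde G_w=\omega^{-1/2}G(w)\omega^{-1/2}=(J_w^{-1}+s\omega+\hat W)^{-1}.$$

Let $B_y=\omega^{-1/2}|G_0(E+iy)|^{1/2}$ for $y\ge1$. By (2) and the matrix Khintchine inequality, $\mathbb E\|B_y\hat WB_y\|\preceq(y^{-1}+\epsilon)^{1/2}$. By (3), this norm is $C\sqrt\lambda$-Lipschitz in $g$. Take $y=\Lambda^C$ and apply Lemma 2. On an event $\mathcal G$ of probability at least $1-e^{-1/\epsilon}$ we obtain

$$\omega\preceq|G(E+i)|\preceq\omega,\qquad\|\hat W\|\preceq1,\qquad\|\tilde G_w\|\preceq1/\theta.\tag{5}$$

Taking $y\ge1/\epsilon$ instead gives, w.o.p.,

$$\tilde G_{E+iy}=J_{E+iy}+O_*(\epsilon^{1/2}).\tag{6}$$

### B. From Low-Degree Vectors to Probability

Random matrices act on vector-valued polynomials in $g$, with the $L^2$ norm. The vectors may carry auxiliary tensor factors and may depend on further Gaussians. Set $n=\Theta^{-100}$. Bounds on operators on this space always refer to vectors of degree $O(n)$.

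Call a random matrix of size at most $D^C$ *tame* if it is built in boundedly many steps from $\hat W$, admissible $\tilde G_w$ and deterministic matrices of norm at most $D^C$. The steps allowed are sums, products, tensor products, adjoints, transposes and Gaussian conditional expectations.

**Lemma 3 (Transfer).** *Let $F$ be tame and $x\ge D^{-C}$.*

*(a) If $\|F\|\le x$ on $\mathcal G$, then $\|F\xi\|\le2x\|\xi\|$ for $\xi$ of degree $O(n)$.*

*(b) If $|\langle\xi',F\xi\rangle|\le x$ for all unit vectors of degree at most $n$, then w.o.p. $\|F\|\le(1+n^{-1/2})x$.*

*(c) If $0\le F\le x$ as a form on those vectors, then w.o.p. $F\ge-xn^{-1/2}$.*

*Proof.* Part (a) follows from hypercontractivity, since $n\Lambda^C\ll1/\epsilon$.

For (b), write $\tilde G_w=M^{-1}J_w$ with $M=1+J_w(s\omega+\hat W)$. On $\mathcal G$ we have $\|M\|\preceq1$ and $\|M^{-1}\|\preceq1/\theta$. The Neumann series for $(M^*M)^{-1}$ therefore approximates $F$ within $e^{-\Lambda^6}$ by a polynomial $F_0$ of degree at most $\Theta^{-5}$. As in (a), the complement of $\mathcal G$ is negligible.

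Now apply $F_0$ and $F_0^*$ alternately to constant vectors. For $p=\lfloor n\Theta^6\rfloor$ this gives

$$\mathbb E\,\mathrm{Tr}(F_0^*F_0)^p\le D^C(x+2e^{-\Lambda^6})^{2p},$$

and Markov's inequality proves (b). For (c), apply (b) to $x-F$. ∎

### C. Factorization and the Isotropic Law

Write $g_a=b_a+b_a^*$ with $b_a=\partial/\partial g_a$, and let $L=\sum q_ab_a^*$. Then $\hat W=L+L^*$. The column $\nabla=(b_a)$ has norm $\sqrt k$ in degree $k$, and

$$L^*TL=\Phi(T)+\nabla^*\mathbb B(T)\nabla.\tag{7}$$

By (1), Lemma 1 and (R0), this gives $L^*L\preceq\omega+n\epsilon$.

For admissible $w$, put $V_+=J_wL$, $V_-=J_w^*L$ and $\Delta=L^*J_wL-s\omega$. Then

$$\tilde G_w^{-1}=(1+V_-^*)J_w^{-1}(1+V_+)-\Delta.\tag{8}$$

By Lemma 1 and (R1), $\Delta=O_*(\epsilon^{3/4})$. When $w=z$, (R2) gives $\Delta=O_*(\epsilon)$.

The resolvent identity gives

$$V_\pm^*\omega V_\pm=\frac{\omega\,\mathrm{Im}\,s+\mathrm{Im}\,\Delta}{\mathrm{Im}(w+s)} .$$

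Set $\varpi=\omega+\Theta^4$ and $\|\psi\|_0=\|\varpi^{1/2}\psi\|$. Then

$$\|V_\pm\psi\|_0^2\le(1-\theta/8)\|\psi\|_0^2,\qquad\|L\psi\|\preceq\|\psi\|_0.\tag{9}$$

Hence $\|V_\pm^p\|\preceq e^{-\theta p/16}$. We let $N_\pm=\sum_{p\le\Theta^{-3}}(-V_\pm)^p$, which inverts $1+V_\pm$ up to a negligible error.

We also need several *legs*, that is, tensor factors $\mathbb C^D$ or its dual. On a dual leg matrices act from the right, and the same estimates hold there by complex conjugation. Creation operators on different legs commute. The commutator $[L_i^*,L_l]$ is a copy of $\Psi$ for legs of the same type, and a copy of $\Phi$ for legs of opposite type. By (3), for bounded matrices $Y_i,Y_l$ on those legs,

$$\Phi_0Y_iY_lL_l=O_*(\sqrt\nu).\tag{10}$$

**Lemma 4.** *On each of at most four legs let $\tilde G_i$ be an admissible $\tilde G_w$ or its adjoint, and let $J_i$ be the corresponding $J_w$ or $J_w^*$. Let $\xi,\xi'$ be deterministic vectors of norm at most $1$. Suppose $\|\Phi_0J_iJ_l\xi\|\le\kappa$ for every pair of these legs of opposite type. Then w.o.p.*

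$$\Big\langle\xi',\Big(\prod\tilde G_i-\prod J_i\Big)\xi\Big\rangle=O_*(\epsilon^{3/4}+\kappa).$$

*For one leg and $w=z$, the error is $O_*(\epsilon)$.*

*Proof.* Let $f,f'$ be scalar polynomials of norm one. By (3), $L_i^*Y(\xi f)=O_*(\sqrt\lambda)$ for every bounded deterministic $Y$.

Let $N_l$ be the series above for $J_lL_l$, and put $\chi_i=\big(\prod_{l<i}N_lJ_l\big)\xi f$. In $L_i^*J_i\chi_i$, commute $L_i^*$ to the right. Commutators that produce $\Psi$ or $\Phi'$ are $O_*(\lambda)$. A term $\Phi_0$ is followed either by another $L_l$, in which case (10) applies, or by $J_iJ_l\xi$. Thus $L_i^*J_i\chi_i=O_*(\sqrt\lambda+\kappa)$.

By (8), $\tilde G_i\chi_i=\chi_{i+1}$ up to the stated error. On pairing with $\xi'f'$, every term that contains a creation operator is $O_*(\sqrt\lambda)$. Apply Lemma 3. ∎

Let $\Pi_y$ project onto $|H-E|\le y$, and put $\tilde R=\omega^{-1/2}|G(z)|^{1/2}$. With one leg, Lemma 4 gives $\mathrm{Im}\,\mathrm{Tr}\,G(E+iy)=m(1+o(1))$ for $\theta\le y\le1$. Together with (5), this yields

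$$\mathrm{Tr}|G(z)|\preceq m,\qquad\mathrm{Tr}\,\Pi_y\le Cmy,\qquad\|G(z)\Pi_y^\perp\|_2^2\le Cm/y,$$

$$\|\tilde R\|\preceq\theta^{-1/2},\qquad\|\tilde R\Pi_y^\perp\|\preceq y^{-1/2}.\tag{11}$$

Comparing the heights $y$ and $y/10$ also gives $\mathrm{Tr}\,\Pi_y\ge my/C$ for $y\ge10\theta$.

## IV. Theory of One Step

In Sections IV.A–D we take $w=z$. Then $J_+=J$ and $J_-=J^*$ are unitary and commute with $\omega$. Let $V$ be either of $V_\pm$, and set $r=\lceil\Lambda\rceil$ and $j=2r+4$.

### A. The Escape Theorem

For a matrix $T$ defined on $\mathbb C^D\otimes\mathbb C^h$ with $h\le D^3$, possibly rectangular, let

$$[T]^2=m^{-1}\|(\mathrm{Tr}\otimes\mathrm{id})T^*T\|.$$

**Theorem (The Escape Theorem).** *If $T$ is deterministic, $\|T\|\le x$ and $[T]\le\lambda x$, then $TV^r=O_*(\epsilon^2x)$.*

*Proof.* Let $p_0$ be the projection onto $T^*T>\lambda x^2$. Then $[p_0]^2\le\lambda$ and $\|T(1-p_0)\|\le\sqrt\lambda\,x$.

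Given $p_i$, let $A=J_\pm^*p_iJ_\pm$, and let $p_{i+1}$ be the projection onto $|\Phi'(A)|>\sqrt\lambda$. Applying (R3) to each block of $A$ gives $[\Phi'(A)]\le2\lambda[p_i]$. Hence

$$[p_{i+1}]^2\le4\lambda[p_i]^2.\tag{12}$$

Also $\|\Phi_0(A)\|\le C[p_i]^2\le C\lambda$. Therefore

$$\|p_iV(1-p_{i+1})\|^2\le Cn\|(1-p_{i+1})\Phi(A)(1-p_{i+1})\|\le Cn\sqrt\lambda .$$

The powers of $V$ are bounded by (9), so these errors add rather than multiply. For $i\le r$,

$$\|TV^i\xi\|\preceq x\|p_i\xi\|+O_*(\lambda^{1/4}x)\|\xi\|.\tag{13}$$

To see this, note that $\|p_lV\phi\|\le\|Vp_{l+1}\phi\|+O_*(\lambda^{1/4})\|\phi\|$ must not be iterated directly, since $\|V\|$ may exceed $1$. We telescope instead:

$$p_0V^i=p_0Vp_1V\cdots p_{i-1}Vp_i+\sum_{l<i}(p_0Vp_1\cdots Vp_l)\,V(1-p_{l+1})\,V^{i-l-1}.$$

This proves (13) once the products $p_0Vp_1\cdots Vp_l$ are bounded.

To arrange that, replace each $p_l$, $l\ge1$, in the telescoping sum by the idempotent $\tilde p_l$ that has the same kernel and is orthogonal for $\|\cdot\|_0$. Put $\tilde p_0=p_0$. Then $\tilde p_l=\tilde p_lp_l$, $1-\tilde p_l=(1-p_l)(1-\tilde p_l)$ and $\|\tilde p_l\|\le C\Theta^{-2}$. So $\tilde p_lV(1-\tilde p_{l+1})=O_*(\lambda^{1/4})$ still holds. Each $V\tilde p_l$ is a contraction for $\|\cdot\|_0$ by (9), so the products have norm $\preceq1$. Finally $\|\tilde p_i\xi\|_0\le C\|p_i\xi\|$. This gives (13).

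A nonzero projection has $[p]^2\ge D^{-4}$, so $p_r=0$ by (12). ∎

By (2) and (3), for $\|Y\|\le1$,

$$[\mathbb Q^*Y]+[\mathbb B(Y)]+[\Psi]+[\Phi']\preceq\sqrt\nu.\tag{14}$$

For $\Psi$ and $\Phi'$, the second leg serves as the auxiliary space.

**Lemma 5.** *Let $T\in M_D$ be deterministic, with $\|T\|\le1$. Then*

$$(L^*TL-\Phi(T))V^{2r}=O_*(\epsilon^2).\tag{15}$$

*Moreover, there is a linear functional $\mathsf c$ with $|\mathsf c(T)|\preceq1$ and $\mathsf c(\omega)\asymp1$ such that, for $\sigma,\sigma'\in\{+,-\}$,*

$$\big(V_\sigma^{*3}TV_{\sigma'}^3-\delta_{\sigma\sigma'}\mathsf c(T)\omega\big)V_{\sigma'}^{2r}=O_*(\epsilon^{3/4}).\tag{16}$$

*Proof.* By (7), we must bound $\mathbb B(T)\nabla V^{2r}$, where

$$\nabla V^{2r}=V^{2r}\nabla+\sum_{i<2r}V^iJ_\pm\mathbb Q\,V^{2r-1-i}.$$

The first term, and the terms with $i\ge r$, are covered by the Escape Theorem and (14). In the remaining terms, at least $r$ factors $V$ stand to the right of $\mathbb Q$.

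Choose a constant $i_0=i_0(\alpha)$ with $K(4\lambda)^{i_0}\le\lambda^2$. If $i\ge i_0$, apply (13) to $\mathbb B(T)$. By (12), $\|p_iJ_\pm\mathbb Q\|_2^2\preceq\mathrm{Tr}\,p_i\le\lambda^2m$. So the Escape Theorem applies again, to $p_iJ_\pm\mathbb Q$.

If $i<i_0$, expand $V^iJ_\pm=\sum_{\mathbf a}w_{\mathbf a}b^*_{\mathbf a}$. At the cost of a factor $(Cn)^{i/2}$, it suffices to treat the column $T'=(\Phi(Tq_bw_{\mathbf a}))_{b,\mathbf a}$, whose norm is $\preceq1$. Splitting $\Phi=\Phi'+\gamma\Phi_0$ and using (2) and (3) gives

$$\|T'\|_2^2\preceq\lambda^2\sum\|q_bw_{\mathbf a}\|_2^2+\nu\sum\|w_{\mathbf a}\omega\|_2^2\preceq\lambda^2m .$$

The Escape Theorem now proves (15).

For (16), apply (15) three times. The first application replaces $T$ by $T_1=\Phi(J_\sigma^*TJ_{\sigma'})$, and $\|T_1\|_2^2\preceq m$ by (2). In the next two applications, the $\Phi'$ part is therefore removed by the Escape Theorem. What remains is $\omega$ times

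$$\frac\gamma m\mathrm{Tr}(\omega J_\sigma^*T_1J_{\sigma'})\cdot\frac\gamma m\mathrm{Tr}(\omega^2J_\sigma^*J_{\sigma'}).$$

If $\sigma\ne\sigma'$, the second factor is $\preceq\epsilon^{3/4}$, by (R1) and Cauchy's estimate for the derivative of $\mathrm{tr}\,G_0$.

If $\sigma=\sigma'$, the second factor is $1+o(1)$ and the first is $\frac\gamma m\mathrm{Tr}(\Phi(\omega)J_\sigma^*TJ_\sigma)$. Its two values differ by $\preceq\lambda$, because $\|\Phi'(\omega)\|_2\le C\lambda\sqrt m$ and $\|J-J^*\|_2\le C\sqrt m$. ∎

### B. Vectors in a Narrow Window

Let $\mathsf K=\tilde G_z^{-1}$ and $\kappa=(2i\,\mathrm{Im}\,\zeta)^{-1}$, so that $\omega=\kappa(J_+-J_-)$. Define

$$\psi_\pm=\varpi^{-1}(J_\pm+L)\psi,\qquad\mathcal B\psi=\psi-\kappa(-V_+)^j\psi_++\kappa(-V_-)^j\psi_-,$$

$$\mathcal Q_y(\psi)=y\|\psi\|^2+y^{-1}\|\varpi^{-1/2}\mathsf K\psi\|^2 .$$

Let $v$ be a unit vector in the range of $\Pi_y$, with $\theta\le y\le1$. By (5), $\psi=\omega^{-1/2}v$ satisfies $\mathcal Q_y(\psi)\preceq y$. The next lemma says that such a vector lies almost entirely in the ranges of $V_\pm^j$.

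**Lemma 6.** *For $\theta\le y\le1$ we have $\|\mathcal B\psi\|^2\preceq\mathcal Q_y(\psi)$.*

*Proof.* Put $b=\|\varpi^{-1/2}\mathsf K\psi\|$. From $\varpi\psi_-=(\mathsf K-s\omega-L^*)\psi$ and (9) we get $\|\psi_-\|_0\preceq\|\psi\|+b$. By (8), $(1+V_-^*)\varpi\psi_-=(\mathsf K+\Delta)\psi$. Since $V_-$ is a contraction for $\|\cdot\|_0$,

$$\|(1+V_-)\psi_-\|_0^2\le2\,\mathrm{Re}\langle(\mathsf K+\Delta)\psi,\psi_-\rangle\preceq(b+\theta\|\psi\|)(b+\|\psi\|)\preceq\mathcal Q_y(\psi).$$

The same holds for $\psi_+$, because $\mathsf K^*=\mathsf K+2i\theta\omega$. Direct substitution gives

$$\psi+\kappa V_+\psi_+-\kappa V_-\psi_-=J\varpi(1+V_-)\psi_--\Theta^4\big(V_+\varpi^{-1}\psi+L\psi_-\big).$$

By (9), the right side has norm $\preceq\mathcal Q_y(\psi)^{1/2}$. Finally, replace $-V_\pm\psi_\pm$ by $(-V_\pm)^j\psi_\pm$, one factor at a time. ∎

Call a deterministic $T$ *transient* if $\|T\|\le1$ and $TV_\pm^r=O_*(\epsilon)$. For such $T$, Lemma 6 gives $\|T\psi\|^2\preceq\mathcal Q_y(\psi)$. By Lemma 3(c), w.o.p.

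$$\|T\omega^{-1/2}\Pi_y\|\preceq\sqrt y,\qquad\text{and hence}\qquad\|T\tilde R\|\preceq1.\tag{17}$$

The second bound follows from a dyadic decomposition and (11).

Now let $T\in M_D$ be any deterministic matrix with $\|T\|\le1$, and put $T^\circ=T-\omega\,\mathsf c(T)/\mathsf c(\omega)$. Lemma 6 and (16) give $|\langle\psi,T^\circ\psi\rangle|\preceq y^{-1/2}\mathcal Q_y(\psi)$. So w.o.p.

$$\|\Pi_y\omega^{-1/2}T^\circ\omega^{-1/2}\Pi_y\|\preceq\sqrt y.\tag{18}$$

For a matrix $T$, write $T_{(y)}=y|G(E+iy)|^{1/2}T|G(E+iy)|^{1/2}$. Take $y=\sqrt\theta$ in (17) and (18), and use (5) and (11) outside that window. For deterministic $T$ on $\mathbb C^D$ and on $\mathbb C^D\otimes\mathbb C^K$ respectively, we obtain w.o.p.

$$\inf_{a\in\mathbb C}\|(T-a)_{(\theta)}\|\preceq\theta^{1/4}\|T_{(1)}\|,\qquad\|T_{(\theta)}\|\preceq\theta^{1/4}\big(\|T_{(1)}\|+\lambda^{-1}[T_{(1)}]\big).\tag{19}$$

### C. Contraction of (R3)

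We keep the old centering until S ection IV.E. Let $T=|\Phi'/2\lambda|^{1/2}$, acting on matrices. By (14) and the Escape Theorem, $T$ is transient on the row leg $1$ and on the column leg $2$. Hence $T=T\mathcal B_1\mathcal B_2+O_*(\epsilon)$.

Apply Lemma 6 on leg $1$ to $\mathcal B_2X$, with parameter $\sqrt y$. The commutator $[\mathsf K_1,\mathcal B_2]$ is a sum of terms in which one factor $L_2$ is replaced by $\Phi$. By (R3) and (10), up to $O_*(\lambda)$, only $\Phi_0$ in place of the rightmost creation operator survives.

Put $T_\pm=\omega\varpi^{-1}J_\pm$. Since $\|\varpi^{-1/2}\omega\varpi^{1/2}\|_2\le C\sqrt m$, (9) gives

$$\|\varpi_1^{-1/2}[\mathsf K_1,\mathcal B_2]X\|^2\preceq\mathcal T(X)+O_*(\lambda^2)\|X\|^2,$$

where

$$m\,\mathcal T(X)=\sum_\pm\|\mathrm{Tr}\,T_\pm X\|^2+\Theta^{-16}\|\mathrm{Tr}\,\omega X\|^2 .$$

Using Lemma 6 on leg $2$ as well,

$$\|TX\|^2\preceq y^{1/2}\mathcal Q^{(2)}_y(X)+y^{-1/2}\big\{\mathcal Q_y^{(2)}(\varpi^{-1/2}\mathsf KX)+\mathcal T(X)\big\}.$$

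By Lemma 3(c), w.o.p. this holds for every matrix $X$.

Write $T\{Y\}=T(\omega^{-1/2}Y\omega^{-1/2})$. Let $Y=\Pi_yY\Pi_y$ be traceless. By (18) and (11), the term $\mathcal T$ is $\preceq y^2\|Y\|_2^2$. Therefore

$$\|T\{Y\}\|_2\preceq y^{3/4}\|Y\|_2.\tag{20}$$

Now let $Y=|G(z)|^{1/2}X|G(z)|^{1/2}$ with $\|X\|_2=1$. By (17) and (11), $\sqrt\theta\,\|T\{Y\}\|_2\preceq1$. If $Y$ is traceless we can do better, by splitting it in three.

- The part $Y-\Pi_yY\Pi_y$ contributes $\preceq y^{-1/2}$, by (17) on one leg and (11) on the other.
- The traceless part of $\Pi_yY\Pi_y$ contributes $\preceq y^{3/4}/\theta$, by (20).
- The remaining multiple of $\Pi_y$ has trace $-\mathrm{Tr}\,\Pi_y^\perp Y=O(\sqrt{m/y})$. It contributes $\preceq y^{-1/2}$, by (17).

With $y=\theta^{4/5}$ we get $\sqrt\theta\,\|T\{Y\}\|_2\preceq\theta^{1/10}$.

So, in the new weights, the bilinear form of $\Phi'$ is $\preceq\lambda\theta^{1/10}$ whenever one argument is traceless. The remaining one-dimensional block is absorbed by changing $\gamma$ by an amount $\preceq\lambda$.

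For $\Psi$ the two legs have the same type, so the commutator is $O_*(\lambda)$ and no trace condition arises. Both quantities in (R3) thus become $\preceq\theta^{1/10}\lambda$.

### D. Contraction of (R2)

Here we assume $\theta\le\Theta$. Let $F$ be $\Phi(\tilde G_z)-s\omega$ or $\mathbb B(\tilde G_z)$. The plan is to write $F$ as a sum of terms, each independent of some part of the increment, and then to apply (19) to that part.

*Reduction to short words.* By (R2), on vectors of degree $n'$ with $j\le n'\le n$,

$$\|V_\pm^*\mathbb Q\|\le C\sqrt{n'}\,\epsilon,\qquad\|\Delta\|\le Cn'\epsilon .$$

Expanding (8) to first order in $\Delta$ gives

$$\mathbb Q^*\Sigma(\tilde G_z-J)\mathbb Q=\mathbb Q^*\Sigma\big\{(N_+-1)J+J(N_-^*-1)+JN_-^*\Delta N_+J\big\}\mathbb Q+O_*(\epsilon^2).$$

We claim that every term containing $V_+^p$ with $p\ge j$ is $O_*(\epsilon^{7/4})$. In the first summand, this follows from the Escape Theorem for $\mathbb Q^*$.

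In the third summand, (15) lets us replace $\Delta$ by $Z=\Phi(J)-s\omega$, whose norm is at most $2\epsilon$. Consider $V_-^{*p'}ZV_+^p$. If $p'\ge3$, use (16). If $p'\le2$, remove the annihilators by (15) and use the Escape Theorem for $\mathbb Q^*$.

High powers of $V_-^*$ are treated by taking adjoints. Hence

$$F=\mathcal W+O_*(\epsilon^{7/4}),$$

where $\mathcal W$ is a sum of $O(j^2)$ words of length $O(j)$. Every consecutive subproduct of these words has norm $\preceq1$, and $\|\mathcal W\|\preceq n'\epsilon$ in degree $n'$.

*Splitting the increment.* Put $\beta=\Theta^{1/20}$ and $M=\lceil100\alpha/\delta\rceil$. With independent standard Gaussian vectors, write

$$g=\sqrt{1-M\beta}\,g^{(0)}+\sqrt\beta\sum_{i=1}^Mg^{(i)} .$$

Let $\mathbb E_i$ be expectation over $g^{(i)}$. On operators, it is compression to functions independent of $g^{(i)}$, tensored with the identity. It does not increase norms.

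In $L$ and $L^*$, replace the $M$ coefficients $\sqrt\beta$ by complex variables $x_i$. For $|x_i|\le\Lambda^{-C}$ the words of $\mathcal W$ remain $\preceq1$. The polynomial $\prod_i(1-\mathbb E_i)\mathcal W(x)$ vanishes whenever some $x_i=0$. By Schwarz's lemma, its value at $x_i=\sqrt\beta$ is $\preceq\beta^{M/2}\le\epsilon^2$. Lemma 3 now gives, w.o.p.,

$$F=\sum_{\emptyset\ne I\subset\{1,\dots,M\}}\pm\,\mathbb E_IF+O_*(\epsilon^{7/4}).\tag{21}$$

*Size of the terms.* Consider a product of $l\le2\Lambda^5$ factors $\mathbb E_IF$ or their adjoints. It is an expectation over $l$ independent copies of the omitted Gaussians. Integrating their common mean last shows that the product is a Gaussian smoothing, with variance at least $\beta/l$, of a function bounded by $e^{\Lambda^C}$.

By Mehler's formula, its components above degree $n'=\Lambda^{C'}/\beta$ are negligible. The moment argument of Lemma 3 can therefore be run in degree $n'$. It gives $\|\mathbb E_IF\|\preceq\epsilon/\beta$ w.o.p. When $F=\mathbb B(\tilde G_z)$, (14) also gives $[\mathbb E_IF]=O_*(\sqrt\nu)$.

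*Conclusion.* Fix $i\in I$ and condition on everything except $g^{(i)}$. Assume that the Hamiltonian without this part of the increment is regular at scale $\beta\tau$; the induction of Section IV.F supplies this.

Apply (19) to $\omega^{-1/2}(\mathbb E_IF)\omega^{-1/2}$, for the increment of variance $\beta\tau$. The weight $y|G(E+iy)|$ increases with $y$, so (5) bounds the right side of (19). Summing over $I$, both quantities in (R2) become

$$\preceq(\theta/\beta)^{1/4}\epsilon/\beta\le\Theta^{1/10}\epsilon .$$

The infimum in (19) may be replaced by the value at $a=\varphi_z(T)$, because $\mathrm{Tr}|G(z)|\preceq m$.

### E. The Conserved Quantities

**(R1).** The trace of the resolvent changes by $O_*(\epsilon)$, by Lemma 4. So does $s$, since $F=O_*(\epsilon)$. The change in $\gamma$ is $\preceq\lambda$.

**(R5).** For $|w-z|\le\theta/2$, let $h_a(w)=m^{-1}\mathrm{Tr}\,q_a(\tilde G_w-J_w)$. The proof of Lemma 4 gives $\|\mathbb E\tilde G_w-J_w\|=O_*(\epsilon^{3/4})$. A second-order resolvent expansion and (2) bound the trace norm of this difference by $O_*(m)$. Thus (3) gives $|\mathbb Eh|^2=O_*(\nu\epsilon^{3/4})$. Further,

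$$\sum_{a,b}|\partial_bh_a|^2\le m^{-2}\|\tilde G_w\|^4\|\Psi\|_2^2=O_*(\nu^2+m^{-2})=O_*(\nu\epsilon).$$

The Poincaré inequality therefore gives $|h|^2=O_*(\nu\epsilon^{3/4})$ w.o.p.

It follows that the new centering differs from the old by a vector of length $O_*(\sqrt\nu\,\epsilon^{3/8})$. This does not affect the bounds obtained for (R1)–(R3). By Cauchy's estimate, the new left side of (R5) is at most

$$C\theta\nu\epsilon^{1/2}+O_*(\nu\epsilon^{3/4})\le\nu\epsilon^{1/2}.$$

**(R4).** Regard $\xi=\Psi-\gamma\Psi_0$ as a vector with four legs. Its norm is $\preceq m\nu$, and $m\nu\ge\epsilon/2$. We check the hypothesis of Lemma 4, writing $f=\omega J_iJ_l$.

Contracting legs from different tensor factors gives norm $\preceq m^{-1/2}\|\Phi'(f)\|_2\preceq\lambda$. Contracting the two legs of one factor gives, by (3), norm

$$\preceq\sqrt\nu\,\Big(\sum_a|\mathrm{Tr}\,q_af|^2\Big)^{1/2}+m^{-1}\preceq\epsilon^{1/4}m\nu .$$

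To justify the last step, use the resolvent identity and $\mathrm{tr}(Q_a\mathrm{Im}G_0(\zeta))=0$. They express $\mathrm{Tr}\,q_af$ as an average of $\mathrm{Tr}\,Q_aG_0(\zeta')^2$ and its conjugate, over points $\zeta'$ above $\zeta$. These are bounded by (R5) and (4).

Apply Lemma 4, using (6) on legs with $y_l\ge1/\epsilon$. The new left side of (R4) equals an old one, at heights $y_l+\mathrm{Im}\,s$, up to $O_*(\epsilon^{1/4})D^2\nu^2$. The changes of centering and of $\gamma$ cost less than this.

**Distance from the GUE.** Define

$$e(z)=\inf_{\gamma,Z,Z'}\|\Psi-\gamma\Psi_0-Z\otimes\omega-\omega\otimes Z'\|_2 .$$

By (2), $e\preceq m\nu$. We claim that also

$$e_{\rm new}\preceq e_{\rm old}.\tag{22}$$

Let $\xi$ be the old minimizer. Then $e_{\rm new}\le\theta\|(\tilde R\otimes\tilde R)^*\xi(\tilde R\otimes\tilde R)\|_2$. The two column legs cost $\preceq1/\theta$, by (11). The two row legs have the same type, so by (1), (5) and Lemma 4 they cost $\preceq1$.

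### F. Iteration and the Last Step

Let $\eta_k=\eta_0^4\Theta^{k-1}$ and $\tau_k=\eta_k/\Theta$ for $k\ge1$. Let $\Omega_k(t)$ be the event that $H_t$ satisfies (R0) and is $k$-regular for

$$\eta_k\le\eta\le\eta_0,\qquad|E|\le2\eta_0-5\sum_{i<k}\sqrt{\tau_i}.$$

We have shown that, w.o.p., $\Omega_{k+1}(t)$ follows from $\Omega_k(t)$, $\Omega_k(t-\tau_k)$ and $M$ copies of $\Omega_k(t-\beta\tau_k)$. Here $c$ is chosen so that $\Lambda^C\Theta^{1/10}=o(1)$. There are at most $\Lambda$ steps. So, with failure probability at most $e^{-\Lambda^2}$, regularity holds down to $m=\epsilon^{-40}$ for each $t\in[\eta_0/2,\eta_0]$.

Regularity is preserved when $\alpha$ is decreased with $\eta_0$ held fixed. We may therefore continue with a smaller $\alpha$ and a correspondingly smaller $\delta$. We use three stages.

1. With $\alpha$, go down to $m=d^{1/2}$. For $d^{1/2}\le m\le d^{2/3}$ we have $e\preceq d^{-\alpha}$.
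2. With $\alpha'=\alpha/800$, go down to $m=d^{40\alpha'}$. This takes boundedly many steps, so (22) gives $e\preceq m^{-20}$ there.
3. With $\alpha'/200$, go down to $m=d^{\alpha'/5}$. From this stage we need only (R1).

Now set

$$\epsilon=d^{-\alpha'},\qquad m=\epsilon^{-40},\qquad\eta=m/D,\qquad\theta=\epsilon^{-1/2}/m,\qquad\tau=\theta\eta .$$

Condition on $H_0=H_{\eta_0-\tau}$ in the good event. Fix $|x|\le\eta_0$ and form $q_a,\omega$ at $x+i\eta$. Measure energy from $x$ in units of $\eta$, so that the mean spacing is about $\pi/m$. Let $\Pi$ project onto $|H_0|\le1$, and let $H=H_0+\sqrt\theta\,\omega^{-1/2}\hat W\omega^{-1/2}$.

*The noise in the window.* Let $W'$ be a GUE matrix on $\mathbb C^D$ with entry variance $1/m$. Since $\mathrm{Tr}\,q_a\omega=0$, the number $e$ is the Hilbert–Schmidt distance between the covariances of $\hat W$ and of $\sqrt\gamma\,\omega^{1/2}(W'-\varphi(W'))\omega^{1/2}$. The minimizing $\gamma$ is $1+o(1)$, and $\|\Psi-\gamma\Psi_0\|_2\preceq1/m$.

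After compression by $\Pi$, the two covariances differ by $O(me)$ in trace norm. So the compressions can be coupled within $\preceq\sqrt{me}$. Also $|\varphi(W')|\preceq1/m$ w.o.p.

*The complement.* For $|E|\le\theta$, take the Schur complement of $\omega^{1/2}(H-E)\omega^{1/2}$ onto $\Pi$. The complementary block has constant inertia. Its inverse is $Y=\Pi^\perp(\omega H_0)^{-1}$, up to an error $\preceq\sqrt\theta$.

We have $\|Y-J\|_2\preceq\sqrt m$ and $\|\Phi-\gamma\Phi_0\|_{2\to2}\preceq1/m$. So (R2) gives $\Phi(Y)=s_1\omega+O(\epsilon)$, with $s_1$ real and $|s_1|\preceq1$.

By (2) and (3), the entries of $Z=\Pi(\hat WY\hat W-\Phi(Y))\Pi$ have variance $\preceq\lambda$. They are therefore $\preceq\sqrt\lambda$ w.o.p. Stage 3 gives $\mathrm{Tr}\,\Pi(|H_0|+\theta)^{-1}\preceq m$. A Hilbert–Schmidt bound now yields

$$\pm\theta Z\preceq\theta m\sqrt\lambda\,(|H_0|+\theta)=\epsilon^{7/2}(|H_0|+\theta).$$

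Put $H'=\Pi(H_0+\sqrt{\gamma\theta}\,W'-\theta s_1)\Pi$. The Khintchine inequality and Lemma 2 give $|H_0|+\theta\preceq|H'-E|+\theta$ on the range of $\Pi$. Thus, after conjugation by $\omega^{-1/2}$, the Schur complement lies between

$$H'-E\mp\big(\tfrac12|H'-E|+\epsilon^{1/4}/m\big).$$

Comparing inertias, the eigenvalues of $H$ and $H'$ near $0$ agree within $o(1/m)$.

*Dyson Brownian motion.* The matrix $\Pi H_0$ has size $p\asymp m$. For $|w|=o(1)$ and $\mathrm{Im}\,w\ge\epsilon^{-1/4}/m$, Stage 3 gives

$$\mathrm{Im}\,\mathrm{Tr}\,\Pi(H_0-w)^{-1}=m(1+o(1)).$$

Apply the theorem of [10] with $g=\epsilon^{-1/4}/m$, $G=m^{-1/10}$ and $t=\gamma\theta p/m$. By subordination, $p$ times the free convolution density is $(1+o(1))m/\pi$. So $H'$, and hence $H$, has sine statistics.

In the original units, we have shown that $H_{\eta_0}$ has sine statistics about the point

$$X(x)=x+\sqrt\tau\,\varphi_{x+i\eta}(W),$$

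uniformly in $x$. The exceptional events contribute at most $CD^ke^{-\Lambda^2}$ to a $k$-point sum.

*Removing the shift.* W.o.p., $|X(x)-x|\le d^{-2.4}$, and $X'=1+o(1)$ by (R5). For nonnegative test functions, a change of variables gives sine statistics after averaging the reference energy over $[-d^{-2.2},d^{-2.2}]$.

Finally, $H_{\eta_0}$ contains an independent Gaussian multiple of the identity, with standard deviation $\sqrt{\eta_0}\,d^{-2}\ge d^{-2.1}$. W.o.p., a shift by $d^{-2.2}$ changes its density by a factor $1+o(1)$. So the averaging can be dropped. This proves the Propagation Theorem. ∎

## V. A Detailed Example: One Haar Gate

### A. The Cayley Transform

Let $U$ be as in the One Gate Theorem. Put $A=i(1-U)(1+U)^{-1}$, $W_t=\sqrt t\,W$ and $H_t=A+W_t$. By Haar invariance,

$$U'=(1+iW_t)(1-iW_t)^{-1}U$$

has the same law as $U$. Direct multiplication gives

$$i(U'+1)(U'-1)^{-1}=(1+iW_t)H_t^{-1}(1-iW_t)-W_t .$$

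The left side has eigenvalues $\cot(\vartheta_i/2)$. Take $t=\eta_0$, so that $\|W_t\|=o(1)$. By the min–max principle, the eigenphases of order $1/D$ are $2+o(1)$ times eigenvalues of $H_t$. It remains to verify the input of the Propagation Theorem.

Phase invariance gives $\|A\|\le\frac12e^{\Lambda^5}$ w.o.p. For $\mathrm{Im}\,w<0$,

$$G(w)=b+\sum_{p\ge1}(1+v)U(vU)^{p-1}b,\tag{23}$$

where $b=(i+W_t-w)^{-1}$ and $v=b\,(i-W_t+w)$. We need this for $|\mathrm{Re}\,w|\le1$ and $\eta_0^4\le|\mathrm{Im}\,w|\le1/\eta_0$; beyond that range (R0) is trivial. There $\|v\|\le1-\eta_0^4/C$, so the series may be stopped at $p=\eta_0^{-5}$.

### B. Comparison with a Free Model

Let $W_1$ be a GUE matrix with the same eigenvectors as $u$, its eigenvalues matched in order. Let $\mathsf f$ be the semicircle distribution function. Concentration of the two empirical spectral distributions gives $\|u-e^{2\pi i\mathsf f(W_1)}\|\le d^{-1/100}$ w.o.p.

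Write $W=d^{-1}\sum_\mu X_\mu\otimes\sigma_\mu$, with independent GUE matrices $X_\mu$ on site $1$. Do the same for $W_1$. In the *free model*, all the $X_\mu$ are replaced by free semicircular operators on the full Fock space. Then $W$ and $W_1$ become semicircular, $u$ becomes a Haar unitary, and $u$, $W$ and $M_d$ are free [14]. Let $\mathcal E$ be the trace-preserving expectation onto $\mathrm{End}\,\mathcal H$.

**Lemma 7.** *Let $w,w'$ lie in the range above, in either half-plane. W.o.p., the maps $Y\mapsto\mathcal S[G(w)Y]$ and $Y\mapsto\mathcal S[G(w)YG(w')]$ on $\mathrm{End}\,\mathcal H$ are within $d^{-1/200}$ of their free counterparts in $\|\cdot\|_{2\to2}$. Also w.o.p.*

$$\Big\|\sum e_{ba}\otimes P_aG(w)P_b\Big\|\le d^{-1/200}.$$

*Proof.* Approximate each function of $W$ or $W_1$ in (23) by a polynomial of degree $d^{1/100}$, without increasing its supremum on $[-3,3]$. The total error is $\eta_0^{-C}d^{-1/100}$. We work with vectors of degree at most $n=d^{1/10}$.

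Let $\ell=(\ell_\mu)$ be the row of creation parts of the $X_\mu$. Squaring shows that

$$\Big\|d^{-2}\sum e_{\mu'\mu}\otimes\sigma_\mu\sigma_{\mu'}\Big\|=1/d.\tag{24}$$

As in (7), this gives $\ell^*\ell=1+O(n/d)$.

Call a vector *fresh* if site $1$ is in a fixed maximally entangled state with a spectator space. For a fresh $\xi$, orthogonality of the $\sigma_\mu$ gives $\|\ell^*\xi\|\le\sqrt n\,\|\xi\|/d$. For fresh $\xi$, define

$$\mathcal I(e_{\mu_1}\otimes\dots\otimes e_{\mu_p}\otimes\xi)=\ell_{\mu_1}\cdots\ell_{\mu_p}\xi .$$

By these two estimates, $\mathcal I$ is an isometry up to $O(n^2/d)$, and it intertwines the free and the actual $W,W_1$ with the same error. It commutes with $S$. By Chebyshev expansion, it intertwines each polynomial factor up to $d^{-1/2}$, and hence the truncated series up to $\eta_0^{-C}d^{-1/2}$.

Matrices that are trivial on site $1$ are fresh vectors of Hilbert–Schmidt space, and on them $\mathcal I$ commutes with taking adjoints. So $\mathbb E\langle G(w)^*Y',YG(w')\rangle$ equals its free value up to the error above. This holds uniformly for $Y,Y'$ with polynomial entries of degree at most $n/2$, and likewise with a single resolvent.

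For the last claim, let $\mathbb P$ be the column $(P_a)$. Every vector $\mathbb P\psi$ is fresh, the spectator being part of the index space. Hence, up to the same error,

$$G\,\mathbb P\psi=Z\,\mathbb P\psi+\ell\chi .$$

Here $Z$ is deterministic and trivial on site $1$, and $\|Z\|$ and $\|\chi\|/\|\psi\|$ are at most $\eta_0^{-C}$. Apply $\mathbb P^*\Sigma$. The first term gains $1/d$ by (24), and the second gains $\sqrt n/d$.

The moment argument of Lemma 3(b) turns these bounds into the assertions. ∎

### C. Evaluation

The algebras generated by $u$, by $W$ and by $M_d$ are free over $\mathrm{End}\,\mathcal H$. Let $\mathrm{Im}\,w<0$. Invariance under $u\mapsto e^{i\phi}u$ gives

$$\mathcal E\,G(w)=\mathcal E(b),\qquad\mathcal E\big(G(w)YG(w)\big)=\mathcal E(b^2)Y .$$

For the same reason, only equal powers of $U$ contribute to $\mathcal E(G(w)YG(w)^*)$.

Let $\mathcal Z$ be the span of alternating centered words that begin with a positive power of $u$ and end with a negative power of $u$. Split $S$ and $v$ into their expectations and centered parts. This shows that $Uv\,\mathcal Z\,v^*U^*\subset\mathcal Z$ and

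$$UvYv^*U^*\in\mathcal E(|v|^2)\,\Gamma(Y)+\mathcal Z .$$

The same holds with $b$ in place of $v$. Therefore

$$\mathcal E\big(G(w)YG(w)^*\big)=\sum_{p\ge0}a_p\Gamma^p(Y),\qquad0\le a_p\le4 .$$

The map $\Gamma$ is a contraction. So Lemma 7 and the mixing hypothesis give, for all traceless $Y\in\mathrm{End}\,\mathcal H$,

$$\mathrm{tr}(\mathrm{Im}G\;Y\;\mathrm{Im}G\;Y^*)\le C\Lambda\,\mathrm{tr}\,Y^*Y.\tag{25}$$

We now check the conditions with $\gamma=1$. Centering changes the quantities in (R1)–(R3) by at most $\eta_0^{-C}/d$.

Lemma 7 gives (R0). In the required region it also gives $\mathcal S[G]=i+O(\eta_0)$ in operator norm, and with it (R1) and (R2). Conditions (R4) and (R5), and the bound on $\Psi$, follow from

$$\|\Xi\|_2\le CD/d^2,\qquad\sum_a|\mathrm{tr}\,Q_aG^2|^2\le C\eta^{-4}d^{-2},\qquad\Big\|\sum Q_a\otimes Q_a\Big\|\le C/d .$$

Finally, $\mathcal S-\mathrm{tr}$ is the orthogonal projection onto the traceless part of $\mathrm{End}\,\mathcal H$. Hence

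$$\|\Phi'\|_{2\to2}=\sup_Y\ \eta\,\mathrm{tr}(|G|Y|G|Y^*),$$

the supremum being over traceless $Y$ with $\mathrm{tr}\,Y^*Y=1$. Use $|G|\le a^{-1}\mathrm{Im}G+a/\eta$, with $a=\eta^{1/4}$ on the first factor and $a=\eta^{1/2}$ on the second. By (25) and $\|\mathcal S[|G|]\|\preceq1$, the supremum is $\preceq\eta^{1/4}\le\epsilon^{10}$. This gives (R3) and proves the One Gate Theorem. ∎

## VI. Other Examples: Chains of Gates

Gates that are not adjacent commute. So all orderings of $u_1,\dots,u_{N-1}$ give conjugate products, and $Q_q$ has the spectrum of $u_1S$ with $S=u_2u_3\cdots u_{N-1}$.

Suppose that for each $l\ge2$ the map $Y\mapsto\mathrm{tr}_l\big(u_l(1\otimes Y)u_l^*\big)$ has $2\to2$ norm at most $d^{-1/3}$ on traceless $Y\in M_d$.

Let $Y$ be trivial on sites $2,\dots,l$. Conjugation by $u_{l+1}\cdots u_{N-1}$ preserves this property. Applying the hypothesis to $u_2,\dots,u_l$ in turn moves the partial trace from site $2$ to site $l+1$. So $\Gamma(Y)$ is trivial on sites $2,\dots,l+1$, up to a relative error $Nd^{-1/3}$. It follows that

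$$\|\Gamma^{N-2}-\mathrm{tr}\|_{2\to2}\le N^2d^{-1/3}\le\tfrac12 .$$

After decreasing $c$, we also have $N\log d\le d^c$ with the constant of the One Gate Theorem, so that theorem applies.

Haar gates satisfy the hypothesis. For traceless $Y,Y'$ of unit Hilbert–Schmidt norm, the function

$$u\mapsto d^{-1}\mathrm{Tr}\big(u(1\otimes Y)u^*(1\otimes Y')\big)$$

has mean zero and Lipschitz constant $2d^{-1/2}$. Concentration on $U(d^2)$ and a net of size $e^{Cd^2}$ bound the norm by $C'd^{-1/2}$, with failure probability at most $e^{-d^2}$. Conditioning on $u_2,\dots,u_{N-1}$ proves the Brickwork Theorem. ∎

Comment: For dual-unitary gates the map above vanishes identically. So, in the same range of $N$, every dual-unitary brickwork circuit acquires sine statistics when its first gate is replaced by a Haar gate. This includes the swap circuit with one boundary impurity studied in [17].

## VII. Conjectures and Open Problems

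1. We expect the Brickwork Theorem to hold for fixed $d$. The proof needs the errors to be smaller than a power of $1/N$.
2. For the Hamiltonian of [1] with $N$ polynomial in $d$, the missing ingredient is regularity at a polynomial resolution. This appears to require quantitative control of energy transport, which has no counterpart in a circuit.
3. For real gates $\Psi$ is not small, and a second rank-one term would have to be followed through the iteration.

## Appendix: Quoted Results

We use the following standard facts [18–20].

- **Matrix Khintchine inequality.** For Hermitian $D\times D$ matrices $B_a$, $\mathbb E\|\sum g_aB_a\|\le(2\log2D)^{1/2}\|\sum B_a^2\|^{1/2}$.
- **Hypercontractivity.** A Hilbert-space-valued Gaussian polynomial of degree $k$ satisfies $\|\xi\|_{L^p}\le(p-1)^{k/2}\|\xi\|_{L^2}$ for $p\ge2$.
- **Poincaré inequality.** For Hilbert-space-valued $h$ and $p\ge2$, $\|h-\mathbb Eh\|_{L^p}\le C\sqrt p\,\big\|\|\nabla h\|_2\big\|_{L^p}$.
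- **Concentration.** A $1$-Lipschitz function deviates from its mean by $x$ with probability at most $2e^{-x^2/C}$ for Gaussian measure, and at most $2e^{-kx^2/C}$ for Haar measure on $U(k)$. The empirical spectral distributions of $k\times k$ GUE and Haar matrices are within $k^{-1/10}$ of their limits in Kolmogorov distance, with failure probability at most $e^{-k}$ for large $k$.
- **Gaussian coupling.** Centered Gaussian vectors with covariances $C,C'$ can be coupled with mean square distance $\|C^{1/2}-C'^{1/2}\|_2^2\le\|C-C'\|_1$.

**Dyson Brownian motion** [10, Theorem 2.2]. Fix $a>0$. Let $V$ be a deterministic Hermitian $p\times p$ matrix with $\|V\|\le p^C$. Let $p^{-1+a}\le g\le p^{-a}$ and $G\le p^{-a}$. Suppose that

$$C^{-1}\le\mathrm{Im}\,\mathrm{tr}(V-x-iy)^{-1}\le C\qquad(|x|\le G,\ g\le y\le10).$$

Let $gp^a\le t\le p^{-a}G^2$. Then at every energy $|x|\le G/2$, the correlation functions of $V+\sqrt t\,\mathrm{GUE}$, rescaled by the free convolution density, converge to those of the GUE bulk against smooth compactly supported test functions. The theorem is written there for real matrices, and the remark following it covers the complex case.
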